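# Devaluing Time: Latency Racing vs. Finalization Time in Transaction Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequencer must order transactions without reading them and finalize each one within time $g$. Competing players can buy a head start of at most $\delta$. We study how small the reward for that head start can be made, as a function of $r=\delta/g$. Batch auctions, TimeBoost and independent random delays all leave a worst-case reward of order at least $r$.

We design PenaltyBox, a randomized policy that satisfies independence of irrelevant transactions (IIT). We analyze it for sealed all-pay bids above a small minimum, independent values in $[0,1]$, unobserved latency investments and $r\le 1/75$. With two players, every equilibrium spends exactly zero on latency and on duplicate transactions, whatever the head start costs. With any number of players, every equilibrium spends $O(r^3\log^2(1/r))$. For three players, no IIT policy improves the exponent $3$ in symmetric equilibrium.

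We also determine, up to constant factors, the least bias that any data-independent policy can guarantee in races among at most $n$ equal bids. For $r\le1/9$, it is $0$ when $n=2$ and $\Theta(\min\{r,\ r^3\log^2 n\})$ when $n\ge3$.

## 1 Introduction

An ordering policy decides who captures an arbitrage opportunity, and therefore what arbitrageurs spend their money on. Mamageishvili, Kelkar, Schlegel and Felten [1] set four goals for such a policy:

1. It should not read transaction data.
2. It should finalize transactions quickly.
3. The order of two transactions should not depend on irrelevant ones.
4. Players should compete through bids and not through latency.

Their policy, TimeBoost, meets the first three goals exactly and the fourth approximately. We ask how well the fourth goal can be met by any policy that meets the others.

**Why is data independence an obstacle?** A sequencer that knew which transactions compete could hold a separate auction for each opportunity. A blind sequencer must commit to a prefix of the order at least once every $g$ time units, and each commitment may separate two competitors. This suggests that a head start of $\delta$ must be worth a fraction about $r=\delta/g$ of the prize. We show that it can be worth much less.

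### 1.1 Existing Ordering Policies

**Batch auctions.** Budish, Cramton and Shim [2] observed that batching makes a head start decisive only a fraction $r$ of the time. Schlegel [3] showed that this remainder can sustain a latency race which dissipates the bidders' profits.

**Selling time.** TimeBoost [1] sorts by $\pi(b)-t$, where a bid $b$ buys a boost $\pi(b)\le g$. Schlegel [3] found that a linearized version has a welfare gap of order $r^{3/2}$, for two players with uniform values and fixed latencies. Capponi and Zhu [6] study the later express-lane design of the same name. In their model it reduces latency effort, but the effort stays positive.

**Randomized ordering.** Zhang et al. [4] add independent noise to timestamps. They prove that noise of range $g$ leaves a two-transaction bias of at least $1/(2(\lfloor g/\delta\rfloor+1))$, and they attain this bound. Libra [5] equalizes nearly simultaneous orders on an exchange, but uses their contents to decide which ones compete.

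### 1.2 Our contributions

**PenaltyBox: a policy that cancels the advantage at a batch boundary.** Our equilibrium results assume sealed all-pay bids, independent values in $[0,1]$, unobserved investments, and a free connection with latency $\delta$. Players may wait on purpose and may send several transactions. In items 1 and 2, $r\le1/75$ and the minimum bid is of order $r^3$.

1. **With two players the race disappears.** Every equilibrium spends nothing on latency or duplicates (Theorem 6).
2. **With more players the waste is nearly cubic.** Every equilibrium spends $O(r^3\log^2(1/r))$ on them. The constant does not depend on the number of players, their costs or their value distributions (Theorem 10). With identically distributed values and fine enough bids, symmetric equilibria lose only the same order to misallocation (Theorem 11).
3. **The exponent is optimal.** Take any data-independent IIT policy with a minimum bid of at most $1/9$. For a suitable latency cost, symmetric equilibria of three players spend $\Omega(r^3/\log^3(2/r))$ on latency, on average over opportunity times (Theorem 15).
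4. **The optimal bias is determined.** For $r\le1/9$ and races among at most $n\ge3$ equal bids, it is $\Theta(\min\{r,r^3\log^2n\})$ (Proposition 12 and Theorem 14). The lower bound needs only data independence and bounded expected delay. For $n=2$, zero bias is possible exactly when $g\ge2\delta$ (Proposition 7).

PenaltyBox takes batching from [2], and takes from [1] the idea of letting a bid shift a timestamp. What removes the value of speed is a hidden slot at the start of each batch, in which priority among similar bids is reversed.

## 2 Ordering Policies

### 2.1 Preliminaries

A transaction has data, an arrival time $t$ and a bid $b$. An *input* is a finite set of transactions, which may share times and bids. A *policy* is a randomized online algorithm that appends each transaction to a public sequence at or after its arrival.

All our policies are *data-independent*: they see only times and bids, and otherwise treat transactions symmetrically. A policy has *finalization time* $g$ if it always publishes each transaction within $g$ of its arrival. It has *expected finalization time* $g$ if each transaction of each input waits at most $g$ in expectation.

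**Definition 1 (IIT).** A policy satisfies *independence of irrelevant transactions* if the order it induces on any subset of an input has the same distribution as when that subset is the whole input.

For deterministic policies this is the definition of [1].

### 2.2 Races and Bias

A *race* is a subset of an input whose arrival times differ by at most $\delta$. Its *winner* is the member ordered first. The sequencer does not know which races correspond to real opportunities.

**Definition 2 (Bias).** The *$n$-bias* of a policy is the supremum, over all inputs and all races of at most $n$ transactions with equal bids, of the total variation distance between the winner's distribution and the uniform distribution on the race.

## 3 PenaltyBox Description

The policy has parameters $\delta$ and an integer $M\ge3$.

**Ranks and levels.** Each transaction receives a secret, independent, uniform *ticket* $u\in(0,1)$. A transaction *outranks* another if it has a higher bid, or an equal bid and a smaller ticket. Given a minimum bid $b_{\min}\in(0,1)$, put
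$$\rho=b_{\min}^{-1/(M-1)}-1,\qquad \beta_\ell=b_{\min}(1+\rho)^\ell\quad(0\le\ell\le M-1).$$
Thus $\beta_{M-1}=1$. The *level* of a bid $b$ is the largest $\ell\le M-1$ with $\beta_\ell\le b$.

We also use a *lottery version*, which has a parameter $n$ and ignores bids. It ranks by ticket alone and assigns the level
$$M-1-\lfloor\ln(1+nu)/\lambda\rfloor,\qquad\lambda=\ln(1+n)/M.$$
In both versions, a higher rank never has a lower level.

**Slots and batches.** A transaction with arrival time $t$ and level $\ell$ has *slot*
$$s=\lfloor t/\delta\rfloor-\ell .$$
*Epoch* $e$ consists of the slots $eM,\dots,eM+M-1$. In each epoch, independently, one uniformly random slot is secretly *flagged*. A transaction is flagged if its slot is. Given the tickets, this has probability exactly $1/M$.

A new *batch* starts at each flagged slot whose predecessor is unflagged. It extends until the next batch starts.

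**The order.**

1. Earlier batches go first.
2. Within a batch, higher levels go first.
3. Within a batch and a level, the unflagged transactions go first, from highest rank to lowest. The flagged ones follow, from lowest rank to highest.

**Publication.** Epoch $e$ *closes* at time $T_e=(eM+2M-1)\delta$. At that time the sequencer publishes every remaining batch whose successor starts in an epoch $\le e$.

**Proposition 3.** *PenaltyBox is data-independent, satisfies IIT and has finalization time $3M\delta$. The output published by any time $T$ does not depend on the flags of slots that a transaction arriving at or after $T$ can occupy.*

*Proof.* Given the flags, transactions are sorted by a key that depends only on their own time, bid and ticket. This gives the first two properties.

A transaction arriving at or after $T_e$ has slot at least $(e+1)M$. So batches are complete when they are published. The last claim also follows, since publication uses only the flags of closed epochs.

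Each flagged slot either starts a batch or immediately follows a slot that does. Consider a transaction with slot $s$ in epoch $e$, so that $t\ge s\delta$. If $s$ is not the last slot of its epoch, then some batch starts after $s$ and by the end of epoch $e+1$. The delay is then at most $T_{e+1}-eM\delta<3M\delta$. If $s$ is the last slot, the delay is at most $T_{e+2}-s\delta=3M\delta$. ∎

For a target $g\ge9\delta$ we take $M=\lfloor g/(3\delta)\rfloor=\Theta(1/r)$. The rest of the analysis rests on the following rule.

**Lemma 4.** *Let transaction $x$ outrank transaction $y$.*

*(a) If $t_x\le t_y+\delta$, and either $\ell_x>\ell_y$ or $x$ is unflagged, then $x$ precedes $y$.*

*(b) If $t_y\le t_x+\delta$, $\ell_x=\ell_y$ and $x$ is flagged, then $y$ precedes $x$.*

*Proof.* (a) If $\ell_x>\ell_y$, then $s_x\le s_y$. If the levels are equal, then $s_x\le s_y+1$, and no batch starts at the unflagged slot $s_x$. In both cases the batch of $x$ is no later than that of $y$. If the batches coincide, rules 2 and 3 put $x$ first.

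(b) We have $s_y\le s_x+1$. No batch starts at $s_x+1$, because $s_x$ is flagged. So the batch of $y$ is no later than that of $x$. If the batches coincide, rule 3 puts $y$ first, whether or not $y$ is flagged. ∎

### 3.1 Economic Analysis Overview

**Basic model.** An opportunity appears at an arbitrary moment, from which we measure arrival times. The permitted bids form any set $\mathcal B\subseteq[b_{\min},\infty)$ containing all the $\beta_\ell$. There are $n\ge2$ risk-neutral players. Without observing the other players or the policy's coins, player $i$ does the following.

1. She chooses an infrastructure $\theta$ at an *ex-ante* cost $C_i(\theta)\ge0$.
2. She learns her value $v_i\in[0,1]$. Values are independent of each other and of the investments, and their distributions are arbitrary.
3. She chooses an *action* $a$, which is a finite list of transactions with times $t\ge0$ and bids in $\mathcal B$. She pays all its bids and an *ex-post* latency cost $c_i(\theta,a)\in[0,\infty]$.

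The player whose transaction is ordered first receives her value.

We make one assumption about costs, namely that **latency $\delta$ is free**. Precisely, some default infrastructure costs nothing. Under every infrastructure, the empty action and each action consisting of one transaction at time $\delta$ have no latency cost. Otherwise costs are arbitrary and may differ across players.

A player's *waste* is the sum of her two latency costs and all her bids except one highest bid. The waste of an equilibrium is the expected total over all players. Equilibrium means Bayes–Nash equilibrium, possibly mixed or asymmetric. One exists, for example, whenever values, infrastructures and finite-cost actions range over finite sets.

**Scope.** Unlike in the ex-ante model of [1], investments are not observed before bidding. Waiting brings no new information. We also do not model probes sent before an opportunity is seen, which are the source of spam in [7].

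## 4 Analysis of PenaltyBox with 2 Players

**Proposition 5.** *In a race of two transactions, the winning probabilities depend only on the bids. A higher level always wins. Within a level, a higher bid wins with probability $1-1/M$, and equal bids win with probability $1/2$.*

*Proof.* By Lemma 4, the higher-ranked transaction loses exactly when the levels agree and it is flagged. Each of two equal bids is the higher-ranked one with probability $1/2$. ∎

Players can also delay transactions beyond the window, or send several. Neither option restores the race.

**Theorem 6.** *If $n=2$ and $\rho<1$, then every equilibrium has zero waste.*

*Proof.* Given in Section 4.1.

If we ask only for zero bias, the necessary finalization time can be found exactly.

**Proposition 7.** *A policy with finalization time $g$ and zero $2$-bias exists if and only if $g\ge2\delta$.*

*Proof.* Given in Section 4.1.

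### 4.1 Proofs

We prove two lemmas for general $n$, assuming $\rho<1$. The idea is that each player can secure a share of the prize at no latency cost, and that these shares leave almost nothing to race for.

For a nonempty action $a$, let $b(a)$ be its highest bid and $\ell(a)$ the level of that bid. Call $a$ *double* if it contains at least two transactions of level $\ell(a)$, and *single* otherwise. A double action of level $M-1$ costs at least $2$ and is never played, so we disregard such actions.

The *replacement* $a^\circ$ is one transaction at time $\delta$. Its bid is $b(a)$ if $a$ is single, and $\beta_{\ell(a)+1}$ if $a$ is double. The empty action has $b(a)=0$ and is its own replacement.

For an action profile, let $L$ be the highest level used. The *leaders* are the players with $\ell(a_i)=L$, and $N$ is their number. If all actions are empty, set $N=0$. A leader's *share* $Z_i$ is her probability of winning when she alone switches to $a_i^\circ$. Every other player has share $0$.

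**Lemma 8.** *Every profile with $N\ge1$ satisfies $\sum_iZ_i\ge1-\mathbf 1[N\ge3]/M$.*

*Proof.* All arrival times are nonnegative. So by Lemma 4(a), a transaction at time $\delta$ precedes every competing transaction of lower level. In particular, a leader has share $1$ if her action is double or if $N=1$.

Otherwise each leader has exactly one transaction of level $L$. Give her replacement the ticket of that transaction, which does not change her share, and condition on all tickets. The highest-ranked leader wins with her replacement whenever it is unflagged. This has probability $1-1/M$.

If $N=2$, then by Lemma 4(b) the other leader wins with her replacement whenever the first leader's original level-$L$ transaction is flagged. This has probability $1/M$. ∎

Fix an equilibrium and put
$$\varepsilon=\Pr[N\ge3]/M .$$
Let $X_i$ be player $i$'s winning probability conditional on her action, and let $\bar Z_i=E[Z_i\mid a_i]$.

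**Lemma 9.** *Almost surely $X_i\ge\bar Z_i$. The waste of the equilibrium is at most $\varepsilon/(1-\rho)$.*

*Proof.* Let $w_i$ be player $i$'s waste excluding $C_i$, so that her action costs $b(a_i)+w_i$. Its replacement costs at most $b(a_i)+\rho w_i$, because a double action of level $\ell$ has both $b(a_i)\ge\beta_\ell$ and $w_i\ge\beta_\ell$. The replacement wins with probability at least $\bar Z_i$.

Almost surely the action is a best response given her infrastructure and value. Hence
$$v_i(X_i-\bar Z_i)\ge(1-\rho)w_i\ge0 .$$
A nonempty action is played only when $v_i>0$, and the empty action has $X_i=\bar Z_i=0$. This proves the first claim.

Player $i$ can also take the default infrastructure, privately simulate her equilibrium strategy, and play the replacement of the simulated action. This is not profitable, so
$$E[C_i+(1-\rho)w_i]\le E[v_i(X_i-\bar Z_i)]\le E[X_i-\bar Z_i].$$
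Finally, $\sum_iE[X_i]=\Pr[N\ge1]$, while Lemma 8 gives $\sum_iE[\bar Z_i]\ge\Pr[N\ge1]-\varepsilon$. Summing over players proves the second claim. ∎

*Proof of Theorem 6.* With two players $\varepsilon=0$, so the claim follows from Lemma 9. ∎

*Proof of Proposition 7.* For the construction, cut time into half-open intervals of length $2\delta$. One hidden fair coin decides whether they start at the even or at the odd multiples of $\delta$. At the end of an interval, publish its second half and then its first half, each in uniformly random order.

Two racers lie either in the same half or in adjacent halves. Adjacent halves are reversed with probability $1/2$, so the $2$-bias is zero. (Unlike the flags of PenaltyBox, this coin can be learned from past output.)

Conversely, suppose that $g<2\delta$ and the $2$-bias is zero. Choose an integer $k$ with $(2k-2)\delta/k>g$. Submit equal bids at times $i\delta/k$ for $0\le i\le4k$. For $a\in\{k-1,k\}$, let $I(i,a)$ indicate that transaction $i+a$ precedes transaction $i$. Each indicator has mean $1/2$.

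For $i\le2k$ and $a,a'\in\{k-1,k\}$, transaction $i$ is published before transaction $i+a+a'$ arrives. Therefore $I(i,a)+I(i+a,a')\le1$. This sum has mean $1$, so almost surely
$$I(i,a)+I(i+a,a')=1.\tag{1}$$
For $k\le j\le2k$, equation (1) gives $I(j,k-1)=1-I(j-k,k)=I(j,k)$. Applying (1) again gives $I(j+k-1,k)=I(j+k,k)$. Thus $I(i,k)$ is the same for all $2k-1\le i\le3k$. This contradicts $I(2k,k)+I(3k,k)=1$. ∎

## 5 Analysis of PenaltyBox with $n$ Players

By Lemma 9, waste requires three players to meet in the top level. We show that competition in bids makes this rare.

**Theorem 10.** *If $\rho\le1/2$, then for every $n$, every equilibrium has waste at most $4\rho^2/M$.*

*Proof.* Given in Section 5.1.

For $M\ge25$ and $b_{\min}=M^{-3}$, we have $\rho\le1/2$ and $\rho=O(\log M/M)$. So for $r\le1/75$ the waste is $O(r^3\log^2(1/r))$. The designer needs to know only $\delta$ and an upper bound on values.

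The policy occasionally prefers a lower bid, but this costs little.

**Theorem 11.** *Let $\rho\le1/2$ and let the values be identically distributed. Suppose that for each $b\in\mathcal B$ with $b\le1$, the set $\mathcal B$ contains a bid in $(b,(1+\tau)b]$. Then every symmetric equilibrium satisfies*
$$E[\max_iv_i]-E[\text{value of the winner}]\le9\rho^2/M+b_{\min}+\tau ,$$
*where the winner's value is $0$ if nobody submits.*

*Proof.* Given in Section 5.1.

The lottery version gives a guarantee that needs no equilibrium assumption.

**Proposition 12.** *The lottery version has zero $2$-bias, and its $n$-bias is at most*
$$\min\{1/M,\ 10\ln^2(1+n)/M^3\}.$$

*Proof.* Given in Section 5.1.

### 5.1 Proofs

*Proof of Theorem 10.* For each level $\ell$ define
$$A_k(\ell)=\Pr[L=\ell,\ N\ge k],\qquad D_\ell=\sum_iE\big[X_i\mathbf 1[\ell(a_i)=\ell]\big]-A_1(\ell).$$
So $D_\ell$ is the probability that the winner's action has level $\ell$, minus the probability that $\ell$ is the top level. We drop the argument of $A_k$ when it is clear, and write $D_\ell^+=\max\{D_\ell,0\}$.

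*Step 1: little winning probability moves between levels.* We have $\sum_\ell D_\ell=0$. Lemmas 8 and 9 give $D_\ell\ge-A_3(\ell)/M$. Hence
$$\sum_\ell D_\ell^+\le\varepsilon.\tag{2}$$

*Step 2: outbidding limits crowding.* Let $H_i(\ell)$ be the probability that no rival of $i$ uses a level above $\ell$. Suppose player $i$ plays a best response of level $\ell$. Her payoff $U$, excluding the sunk cost $C_i$, satisfies
$$0\le U\le v_iX_i-\beta_\ell,\qquad U\ge v_iH_i(\ell)-(1+\rho)\beta_\ell .$$
For $\ell<M-1$, the last inequality holds because she could bid $\beta_{\ell+1}$ at time $\delta$. For $\ell=M-1$ its right side is negative. Combining the inequalities gives
$$v_iH_i(\ell)\le v_iX_i+\rho\beta_\ell\le(1+\rho)v_iX_i ,$$
and so $H_i(\ell)\le(1+\rho)X_i$.

Actions are independent across players. Therefore
$$\sum_{k\ge1}A_k=\sum_i\Pr[\ell(a_i)=\ell]\,H_i(\ell)\le(1+\rho)(A_1+D_\ell),$$
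which implies
$$A_2+A_3\le\rho A_1+(1+\rho)D_\ell^+.\tag{3}$$

*Step 3: three leaders are rarer than two.* We claim that $A_1A_3\le A_2^2$. Condition on no player using a level above $\ell$; if this event has probability zero, there is nothing to prove. The number of players at level $\ell$ is now a sum of independent Bernoulli variables.

By Newton's inequalities [9], its probabilities $p_k$ form a log-concave sequence with no internal zeros. So $p_1p_{k+1}\le p_2p_k$ for $k\ge2$. The tails $P_k=\sum_{j\ge k}p_j$ then satisfy
$$P_2^2-P_1P_3=\sum_{k\ge2}(p_2p_k-p_1p_{k+1})\ge0 .$$
The $A_k$ are proportional to the $P_k$, which proves the claim.

*Step 4: conclusion.* If $A_2\le\rho A_1$, then Step 3 gives $A_3\le\rho^2A_1$. Otherwise (3) gives $A_3\le(1+\rho)D_\ell^+$. Summing over levels and using (2), we obtain
$$M\varepsilon\le\rho^2+(1+\rho)\varepsilon .$$
Since $M\ge3$ and $\rho\le1/2$, it follows that
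$$\varepsilon\le2\rho^2/M.\tag{4}$$
Lemma 9 bounds the waste by $2\varepsilon$. ∎

*Proof of Theorem 11.* We reassign the equilibrium actions to values in increasing order. Independently for each player, couple $v_i$ with an action $a_i^*$ that has the equilibrium distribution. Do this so that $v_i$ and $b(a_i^*)$ are the quantiles of their distributions at the same uniform variable $\xi_i$. In this proof $L$ and $N$ refer to the profile $a^*$, which has the same distribution as the equilibrium profile.

Let $a_i^+$ be the replacement of $a_i^*$, with one change. If $a_i^*$ is single, its bid is strictly raised, by a factor of at most $1+\tau$. Let $Z_i^+$ be the probability that $a_i^+$ wins against $a_{-i}^*$.

Player $i$ can deviate to the default infrastructure and $a_i^+$. This raises her expected payment by at most $\tau E[b(a_i)]$. Equilibrium payoffs are nonnegative, so $\sum_iE[b(a_i)]\le1$. Summing the equilibrium conditions gives
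$$E[\text{value of the winner}]\ge E\Big[\sum_iv_iZ_i^+\Big]-\tau.\tag{5}$$

Number the players so that $\xi_1>\xi_2>\cdots$, and suppose $N\ge1$. The transaction $a_1^+$ outranks every rival transaction, so $Z_1^+\ge1-1/M$. Moreover, $Z_1^+=1$ if $N=1$ or $a_1^*$ is double.

If $N=2$ and $a_1^*$ is single, then $a_2^+$ has level at least $L$ and faces just one transaction of level $L$. Whichever of the two ranks higher, Lemma 4 gives $Z_2^+\ge1/M$. In all cases, therefore,
$$v_1-\sum_iv_iZ_i^+\le v_1\mathbf 1[N=0]+\frac{v_1-v_2}{M}\mathbf 1[N=2]+\frac{\mathbf 1[N\ge3]}M.\tag{6}$$
We bound the expectations of the three terms.

*First term.* Let $\alpha$ be the probability of the empty action, and assume $\alpha>0$. A player who abstains in equilibrium has $v\alpha^{n-1}\le b_{\min}$, since she could bid $b_{\min}$ at time $\delta$. So the $\alpha$-quantile of the values is at most $b_{\min}/\alpha^{n-1}$. As $\Pr[N=0]=\alpha^n$, the term contributes at most $b_{\min}$.

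*Second term.* The values assigned to the different levels lie in intervals of total length at most $1$. Hence this term contributes at most $\max_\ell A_2(\ell)/M$.

Condition on no player using a level above $\ell$. Each player is then at level $\ell$ independently with some probability $q$. The function $h(k)=1-(1-q)^k$ satisfies $h(k)\ge(k/n)h(n)$ for $k\le n$. Splitting the players into two halves shows that at least two are at level $\ell$ with probability at least
$$h(\lfloor n/2\rfloor)\,h(\lceil n/2\rceil)\ge\tfrac29h(n)^2 .$$
It follows that $A_1^2\le\frac92A_2$, and so $\rho A_1\le\frac12A_2+\frac94\rho^2$. Now (2), (3) and (4) give
$$A_2\le\tfrac92\rho^2+3\varepsilon\le\tfrac{13}2\rho^2 .$$

*Third term.* Its expectation is $\varepsilon\le2\rho^2/M$.

Substituting these bounds into (6) and using (5) proves the theorem. ∎

*Proof of Proposition 12.* Take a race of $k\le n$ transactions, and let $N$ be the number of them in its highest level. Condition on the tickets and apply Lemma 4. The top-ranked member wins surely if $N=1$, and with probability at least $1-1/M$ in any case. If $N=2$, the second-ranked member wins with probability $1/M$.

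The tickets are exchangeable. So each member wins with probability at least $(1-\Pr[N\ge3]/M)/k$, and the distance from uniform is at most $\Pr[N\ge3]/M$. This is zero if $k\le2$.

Let $k\ge3$. If the smallest ticket is $u$, all tickets in its level lie within $(e^\lambda-1)(u+1/n)$ of it. A union bound gives
$$\Pr[N\ge3]\le k\binom{k-1}2(e^\lambda-1)^2\int_0^1\Big(u+\frac1n\Big)^2(1-u)^{k-3}\,du=(e^\lambda-1)^2\Big(1+\frac kn+\frac{k(k-1)}{2n^2}\Big).$$
For $\lambda\le1$ this is at most $10\lambda^2$. For $\lambda>1$, the bound $\Pr[N\ge3]\le10\lambda^2$ is trivial. ∎

## 6 Comparison of PenaltyBox with Other Policies

Throughout this section $r=\delta/g\le1$. We first record that the standard policies have at least linear waste in our model, already with two players.

**Proposition 13.** *Consider TimeBoost with any boost function into $[0,g]$, or a batch auction of length $g$ with a hidden uniform offset. Ties are broken at random. Two players have value $1$, the minimum bid is at most $1/9$, and arriving before $\delta$ costs $r/150$. Then every symmetric equilibrium in which nobody waits beyond $\delta$ spends at least $r/450$ on latency.*

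*Proof.* A player's equilibrium payoff is at most $1/2$. Her rival therefore abstains with probability at most $1/2+1/9<2/3$, since otherwise the minimum bid would earn more. Call a nonempty action *slow* if all its transactions arrive at $\delta$. Suppose that slow actions have probability $q\ge1/6$.

Let one player move her slow actions to time $0$. Under both policies this never turns a win into a loss. In each case we find a symmetric event on which she previously won half the time and now always wins.

For TimeBoost, cover $[0,g]$ by at most $2/r$ disjoint half-open intervals of length $\delta$. The event is that both actions are slow and their best boosts lie in the same interval. By Cauchy–Schwarz it has probability at least $q^2r/2$. For the batch auction, the event is that both actions are slow and a boundary separates times $0$ and $\delta$. It has probability $q^2r$.

She gains at least $r/144$ and pays at most $r/150$, a contradiction. So each player buys speed with probability at least $1/6$. ∎

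The next two results apply to general policies.

**Theorem 14.** *There is an absolute constant $c>0$ such that, for $n\ge3$, every data-independent policy with expected finalization time $g$ has $n$-bias at least*
$$c\,\min\{r,\ r^3\log^2n\}.$$

*Proof.* Given in Section 6.1.

This matches Proposition 12 for all $n\ge3$ and $r\le1/9$. The linear rate of batching is thus optimal only when races can contain $2^{\Omega(1/r)}$ transactions. Neither dropping IIT nor relaxing the deadline to an expectation helps by more than a constant factor.

Bias alone does not force a latency race, since a policy might favor late arrivals. Such a policy, however, invites players to wait. The next theorem accounts for this.

**Theorem 15.** *For every $g\ge\delta$ there are a nonincreasing ex-post latency cost, equal to zero from $\delta$ onward, and a finite set of opportunity times with the following property.*

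*Take any data-independent IIT policy with finalization time $g$ and a minimum bid of at most $1/9$. Let three players with value $1$ play any symmetric equilibrium at each of these times. Then their expected spending on latency, averaged over the times, is at least*
$$c'\,r^3/\log^3(2/r),$$
*where $c'>0$ is an absolute constant.*

*Proof.* Given in Section 6.1.

### 6.1 Proofs

Both proofs compare two groups of competitors. The integral below is a form of the two-sample Cramér–von Mises distance. Expressing this distance through ordering probabilities goes back to Lehmann [8].

**Lemma 16.** *Let $(x,y)$ be a piecewise linear path in $[0,1]^2$ that is nondecreasing in both coordinates and ends at $(1,1)$. If $|x-y|=h$ at some point of the path, then*
$$\int y^2dx+\int x^2dy-\int x^2dx-\int y^2dy\ \ge\ h^3/3 .$$

*Proof.* Put $s=x+y$ and $e=x-y$, with initial values $s_0$ and $e_0$. Then $e$ is a $1$-Lipschitz function of $s$, and $e(2)=0$. The left side equals
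$$-\int se\,de=\frac{s_0e_0^2}2+\frac12\int_{s_0}^2e^2\,ds .$$
Extend $e$ to the left of $s_0$ with slope $\pm1$ until it reaches zero. This adds $|e_0|^3/6$ to $\frac12\int e^2ds$. That is at most $s_0e_0^2/2$, because $|e_0|\le s_0$.

The extended function $|e|$ lies above a tent of height $h$ and base $2h$. So the left side is at least $\frac12\cdot\frac23h^3$. ∎

*Proof of Theorem 14.* Let $S=\lceil4/r\rceil$. Submit groups $G_0,\dots,G_S$ of $m$ transactions each, all with the same bid. Group $G_j$ arrives at time $j\delta$. Let $\gamma$ be the $n$-bias plus $n^2/m$.

Let $p_j$ be the fraction of $G_j$ published strictly before time $S\delta$. Then $p_S=0$. Markov's inequality gives $E[1-p_0]\le1/4$, and hence $\Pr[p_0\ge1/2]\ge1/2$.

*Step 1: adjacent groups are treated similarly.* Fix $j<S$, an integer $1\le k\le n/3$, and the realized order. Move a cut from the end of the order to its beginning. Let $x$ and $y$ be the $k$-th powers of the fractions of $G_j$ and $G_{j+1}$ behind the cut. Joining successive points gives a staircase path from $(0,0)$ to $(1,1)$. The transactions published before $S\delta$ form a prefix, so the path visits $((1-p_j)^k,(1-p_{j+1})^k)$.

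Draw $k$ members of $G_j$ and $2k$ members of $G_{j+1}$, uniformly with replacement. The probability that the first of them in the order belongs to $G_j$ is exactly $\int y^2dx$.

Except with probability at most $n^2/m$, the draws are distinct and form a race of $3k\le n$ transactions. Thus $E\int y^2dx\le1/3+\gamma$. The same bound holds for $E\int x^2dy$. The other two integrals in Lemma 16 equal $1/3$, so
$$E\,\big|(1-p_j)^k-(1-p_{j+1})^k\big|^3\le6\gamma.\tag{7}$$

*Step 2: each race size controls one scale.* Let $J=\lfloor\log_2(n/3)\rfloor+1$. For $k=1,2,4,\dots,2^{J-1}$, put $I_k=[\frac1{4k},\frac1{2k}]$. Let $f_{jk}$ be the fraction of $I_k$ that lies between $p_j$ and $p_{j+1}$.

On $I_k$, the derivative of $(1-p)^k$ has absolute value at least $k/2$. So the absolute difference in (7) is at least $f_{jk}/8$, and
$$E[f_{jk}^3]\le3072\,\gamma.\tag{8}$$

*Step 3: every scale must be crossed.* Put $d_j=\sum_kf_{jk}$. For each $j$, at most two of the $f_{jk}$ lie strictly between $0$ and $1$. If at most two are nonzero, their cubes sum to at least $d_j^3/4$. Otherwise at least a third of the nonzero ones equal $1$. In both cases
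$$\sum_kf_{jk}^3\ge\frac{d_j}4\min\{1,d_j^2\}.$$

Suppose $p_0\ge1/2$. Since $p_S=0$, we have $\sum_jd_j\ge J$. The indices with $d_j\ge J/(2S)$ contribute at least $J/2$ to this sum. Hence
$$\sum_{j,k}f_{jk}^3\ge\frac J8\min\Big\{1,\frac{J^2}{4S^2}\Big\}.$$
This holds with probability at least $1/2$, and the sum has $SJ$ terms. By (8),
$$\gamma\ge\frac1{49152\,S}\min\Big\{1,\frac{J^2}{4S^2}\Big\}.$$
Let $m\to\infty$, and use $S\le5/r$ and $J=\Theta(\log n)$. ∎

*Proof of Theorem 15.* Let $J$ be the least positive integer with
$$2^{2-J}\le\frac1{162\,(5J/r)^3}.$$
Then $J=O(\log(2/r))$. Put $\eta=\delta/J$ and $S=\lceil4J/r\rceil\le5J/r$.

The latency cost of a nonempty action depends on its earliest arrival $t$, measured from the opportunity. Set $c(t)=2^{1-i}$ for $t\in[i\eta,(i+1)\eta)$ and $0\le i<J$, and set $c(t)=0$ for $t\ge\delta$. Arriving before $\eta$ costs $2$, so it does not happen in equilibrium. For $t\ge\eta$ we have
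$$c(t-\eta)\le2c(t)+2^{2-J}.\tag{9}$$

The opportunity times are $j\eta$ for $0\le j\le S$. Let $\mu_j$ be the equilibrium distribution of a player's action at the $j$-th of them, written in absolute time. Let $B_j$ and $\sigma_j$ be her expected total bids and her expected latency cost. Let $W(j',j)$ be the probability that a draw from $\mu_{j'}$ wins against two independent draws from $\mu_j$.

*Step 1: players can imitate neighboring equilibria.* At opportunity $j$, a player can use $\mu_{j+1}$ at latency cost at most $\sigma_{j+1}$. At opportunity $j+1$ she can use $\mu_j$, because its transactions arrive no earlier than $(j+1)\eta$. By (9), this costs at most $2\sigma_j+2^{2-J}$. Neither deviation is profitable, so
$$W(j+1,j)-B_{j+1}-\sigma_{j+1}\le W(j,j)-B_j-\sigma_j,$$
$$W(j,j+1)-B_j-2\sigma_j-2^{2-J}\le W(j+1,j+1)-B_{j+1}-\sigma_{j+1}.$$
When we add these inequalities, the bids cancel:
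$$W(j,j+1)+W(j+1,j)-W(j,j)-W(j+1,j+1)\le\sigma_j+2^{2-J}.\tag{10}$$

*Step 2: all the equilibria fit in one input.* Draw a group of $m$ independent actions from each $\mu_j$, and submit all their transactions together. Order the nonempty actions by their first transaction in the output, and regard the empty actions as lying behind every cut. Let $p_j$ be the fraction of group $j$ that has a transaction published before time $S\eta$.

Apply Lemma 16 to the fractions $x$ and $y$ of groups $j$ and $j+1$ behind a moving cut. By IIT, any three sampled actions are ordered as they would be on their own. So the expectations of the four integrals are, up to $O(1/m)$, the four probabilities in (10). The path visits $(1-p_j,1-p_{j+1})$, and therefore
$$\tfrac13E|p_j-p_{j+1}|^3\le\sigma_j+2^{2-J}+O(1/m).\tag{11}$$

*Step 3: players do not wait too long.* Let $\alpha$ be the probability that an action from $\mu_0$ has no arrival by time $\delta+g$. A minimum bid at time $\delta$ wins with probability at least $\alpha^2$. The equilibrium payoff is at most $1/3$, so $\alpha^2\le1/3+1/9$, that is, $\alpha\le2/3$.

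Since $S\eta>\delta+2g$, it follows that $E[p_0]\ge1/3$. Also $p_S=0$. By convexity,
$$\sum_{j<S}E|p_j-p_{j+1}|^3\ge\frac1{27S^2}.$$
Summing (11) and letting $m\to\infty$ gives
$$\sum_{j<S}\sigma_j\ge\frac1{81S^2}-S\,2^{2-J}\ge\frac1{162S^2}.$$
The average spending over the $S+1$ times is thus $\Omega(S^{-3})=\Omega(r^3/\log^3(2/r))$. ∎

The same proof applies if bids come from a finite set, lists have bounded length, and arrival times are multiples of $\eta$ up to a common horizon beyond $S\eta+\delta$. The games are then finite, so symmetric equilibria exist.

## 7 Discussion on Sequencer Decentralization

In the bidding version of PenaltyBox, an epoch's flag is not used before the epoch closes, and tickets are not used before publication. A committee could therefore draw both from an unpredictable public beacon when they are needed.

Propositions 5 and 12 hold for any timestamps within a window of length $\delta$, provided they are chosen independently of the coins. A committee's timestamp error can thus be absorbed into $\delta$. In particular, the two-transaction lower bound of [4] is a consequence of drawing the noise independently. We do not analyze a full decentralized protocol.

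## 8 Conclusion

A blind sequencer with a deadline can make a bounded head start worthless in races between two transactions, but cannot remove all bias from races among three. The least achievable bias is $\Theta(\min\{r,r^3\log^2n\})$ for $n\ge3$ and $r\le1/9$.

In our all-pay model, PenaltyBox has zero equilibrium waste with two players. With any number of players its waste is at most cubic in $r$ up to logarithms, and no IIT policy improves the exponent. Our upper and lower bounds on equilibrium waste differ by a factor of order $\log^5(1/r)$. Closing that gap remains open, as does the analysis of correlated private values and observed investments.
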